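# A short proof that the penalized natural residual is a complementarity function for the circular cone

Claude

*Autonomous unpublished manuscript*

**Abstract** Miao, Guo, Qi and Chen proved that a penalized natural residual function is a complementarity function for every circular cone. We give a short proof of this theorem from Moreau's decomposition and the Cauchy–Schwarz inequality. It needs no norm estimate and no explicit projection formula, and it treats all half-aperture angles $\theta\in(0,\frac{\pi}{2})$ together. It also covers a one-parameter family of penalties containing the original one. Separately, we examine the level sets of the original function for monotone, strictly feasible problems. They are bounded when $\theta\le\frac{\pi}{4}$. For each $\theta>\frac{\pi}{4}$, in dimension at least two, an affine example shows that they can be unbounded, contrary to a published statement.

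**Keywords** Circular cone · Complementarity function · Penalized natural residual · Moreau decomposition · Level sets

## 1 Motivation and introduction

Fix $n\ge2$ and $\theta\in(0,\frac{\pi}{2})$, and put $t:=\tan\theta$. Write vectors as $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$. The circular cone and its dual are

$$\mathcal L_\theta=\{x \mid \|x_2\|\le t x_1\},\qquad \mathcal L_\theta^*=\{y\mid \|y_2\|\le t^{-1}y_1\}=\mathcal L_{\frac{\pi}{2}-\theta}.$$

Call a pair $(x,y)$ *complementary* if $x\in\mathcal L_\theta$, $y\in\mathcal L_\theta^*$ and $\langle x,y\rangle=0$. Given $F:\mathbb R^n\to\mathbb R^n$, the circular cone complementarity problem (CCCP) asks for an $x$ such that $(x,F(x))$ is complementary. A complementarity function, or C-function, turns this problem into an equation. The standard example is the natural residual [4].

Adding a product of positive parts to a C-function can improve its growth. B. Chen, X. Chen and Kanzow [1] did this for the Fischer–Burmeister function on the orthant. X.D. Chen, Sun and Sun [3] penalized the natural residual for the second-order cone, which is the case $\theta=\frac{\pi}{4}$. Kum and Lim [5] treated general symmetric cones. Miao, Guo, Qi and Chen [7] then introduced a product adapted to $\mathcal L_\theta$. Their central result, [7, Theorem 3.2], is that the resulting penalized natural residual $\phi_p$ is a C-function. Merit functions for other nonsymmetric cones appear in [6,8], and [2] is a general account of C-functions.

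The proof in [7], the only one we know for $\theta\ne\frac{\pi}{4}$, has several stages. It relates the new product to the Jordan product and proves two sign inequalities, separating $\theta\le\frac{\pi}{4}$ from $\theta\ge\frac{\pi}{4}$. From these it derives two lower bounds for $\|\phi_p\|$, which force feasibility. It then obtains orthogonality from the three-case projection formula.

Our proof uses none of these stages. If $w$ is the penalty term, then $\phi_p(x,y)=0$ says exactly that the translated pair $(x+w,y+w)$ is complementary. The last $n-1$ coordinates of $w$ are a nonnegative multiple of the sum of two vectors $\alpha,\beta$ in the unit ball, and comparing $\|\alpha\|$ with $\|\beta\|$ shows that $w=0$. This is carried out in Sect. 3. Section 4, which is not needed for that proof, corrects the level-set statement [7, Theorem 4.1].

## 2 Preliminaries

Following [7], let $z_+$ be the projection of $z$ onto $\mathcal L_\theta$, and let $z_-$ be the projection of $-z$ onto $\mathcal L_\theta^*$. Thus $(-y)_-$ is the projection of $y$ onto $\mathcal L_\theta^*$. Moreau's decomposition theorem [9], valid for every closed convex cone, states that

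$$z=u-v\ \text{ with }(u,v)\text{ complementary}\iff u=z_+\text{ and }v=z_-.\tag{1}$$

Taking $z=x-y$, we see that the natural residual

$$\phi_{\rm NR}(x,y):=x-(x-y)_+=y-(x-y)_-\tag{2}$$

vanishes exactly when $(x,y)$ is complementary.

Nonzero vectors $a\in\mathcal L_\theta$ and $b\in\mathcal L_\theta^*$ can be written uniquely as

$$a=a_1(1,t\alpha),\qquad b=b_1(1,t^{-1}\beta),\qquad a_1,b_1>0,\quad\|\alpha\|,\|\beta\|\le1.$$

We call $\alpha$ and $\beta$ their *directions*. Since $\langle a,b\rangle=a_1b_1(1+\langle\alpha,\beta\rangle)$, the Cauchy–Schwarz inequality gives the familiar criterion

$$\langle a,b\rangle=0\iff\|\alpha\|=1\text{ and }\beta=-\alpha.\tag{3}$$

The next lemma is all that we need about the shape of the projections. It is also implicit in the formula of Zhou and Chen [10].

**Lemma 2.1** *If $x_+\neq0$ has direction $\alpha$, then $x_2$ is a positive multiple of $\alpha$, and $x\in\mathcal L_\theta$ when $\|\alpha\|<1$. If $(-y)_-\ne0$ has direction $\beta$, then $y_2$ is a positive multiple of $\beta$, and $y\in\mathcal L_\theta^*$ when $\|\beta\|<1$.*

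*Proof* Apply (3) to the complementary pair $(x_+,x_-)$. Either $x_-=0$, or $\|\alpha\|=1$ and $x_-$ has direction $-\alpha$. In both cases

$$x_-=\sigma(1,-t^{-1}\alpha),\qquad\sigma\ge0,\qquad\sigma=0\ \text{ if }\|\alpha\|<1.\tag{4}$$

The first assertion now follows from $x=x_+-x_-$. For the second, replace $\theta$ by $\frac{\pi}{2}-\theta$. □

## 3 C-functions for CCCP

**Definition 3.1** A map $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is a *C-function for CCCP* if its zeros are precisely the complementary pairs.

Fix $\lambda\ge0$ and $p>0$, and define

$$x\bullet y:=\begin{bmatrix}\langle x,y\rangle\\ \lambda\,(t\,x_1y_2+t^{-1}y_1x_2)\end{bmatrix},\qquad \phi_p(x,y):=x-(x-y)_++p\,\big(x_+\bullet(-y)_-\big).$$

For $\lambda=\max\{t,t^{-1}\}$, the second block of $x\bullet y$ equals $\max\{t^2,1\}\,x_1y_2+\max\{t^{-2},1\}\,y_1x_2$. In that case $\bullet$ and $\phi_p$ are exactly the product and the function of [7, (7) and (10)].

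For nonzero $a\in\mathcal L_\theta$ and $b\in\mathcal L_\theta^*$ with directions $\alpha$ and $\beta$, substitution gives

$$a\bullet b=a_1b_1\big(1+\langle\alpha,\beta\rangle,\ \lambda(\alpha+\beta)\big).\tag{5}$$

**Theorem 3.1** *For all $\theta\in(0,\frac{\pi}{2})$, $p>0$ and $\lambda\ge0$, the map $\phi_p$ is a C-function for CCCP. That is,*

$$\phi_p(x,y)=0\iff x\in\mathcal L_\theta,\quad y\in\mathcal L_\theta^*,\quad\langle x,y\rangle=0.$$

*Proof* Put

$$a=x_+,\qquad b=(-y)_-,\qquad w=p\,(a\bullet b),\qquad u=x+w,\qquad v=y+w.$$

Then $w_1=p\langle a,b\rangle\ge0$. If $w_1=0$, then $w=0$: this is clear when $a$ or $b$ vanishes, and otherwise follows from (3) and (5). Moreover $u-v=x-y$, so $\phi_p(x,y)=\phi_{\rm NR}(u,v)$. We must therefore show that $(u,v)$ is complementary if and only if $(x,y)$ is.

If $(x,y)$ is complementary, then $(a,b)=(x,y)$. Hence $w_1=0$ and $(u,v)=(x,y)$.

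Conversely, let $(u,v)$ be complementary. It suffices to rule out $w_1>0$. In that event $a$ and $b$ are nonzero; let $\alpha,\beta$ be their directions and put $m=\alpha+\beta$. By Lemma 2.1 and (5),

$$x_2=A\alpha,\qquad y_2=B\beta,\qquad w_2=\kappa m,\qquad\text{with }A,B>0,\ \kappa\ge0.$$

Exchanging $x$ with $y$ and $\theta$ with $\frac{\pi}{2}-\theta$ leaves $w$ unchanged, so we may assume $\|\alpha\|\le\|\beta\|$.

*Case 1: $\|\alpha\|=1$.* Then $\|\beta\|=1$, and $\langle\alpha,m\rangle=\langle\beta,m\rangle=1+\langle\alpha,\beta\rangle$, which is positive because $w_1>0$. So both $u_2=A\alpha+\kappa m$ and $v_2=B\beta+\kappa m$ have positive inner product with $m$. In particular $u,v\ne0$. But then (3) makes $u_2$ a negative multiple of $v_2$, a contradiction.

*Case 2: $\|\alpha\|<1$.* Then $x\in\mathcal L_\theta$ by Lemma 2.1. Also $\langle\beta,m\rangle\ge\|\beta\|(\|\beta\|-\|\alpha\|)\ge0$, so $\langle w_2,y_2\rangle\ge0$. Since $v\in\mathcal L_\theta^*$, all four terms on the right of

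$$0=\langle u,v\rangle=\langle x,v\rangle+w_1v_1+\langle w_2,y_2\rangle+\|w_2\|^2$$

are nonnegative. Hence $w_2=0$ and $v_1=0$, and the latter forces $v=0$. Thus $y=(-w_1,0)$, whose projection $b$ onto $\mathcal L_\theta^*$ is zero. This is again a contradiction. □

*Remark 3.1* The choice $\lambda=\max\{t,t^{-1}\}$ gives [7, Theorem 3.2] in full. The choice $\lambda=\min\{t,t^{-1}\}$ gives the variant suggested without proof in [7, Remark 3.2]. The choice $\lambda=1$ gives the scaled Jordan product mentioned in [7, Sect. 5]. When $\theta\ne\frac{\pi}{4}$, the sign inequalities used in [7] do not both hold for these last two products, as (6) below shows.

## 4 Merit functions for circular cone complementarity problem

In this section $\lambda=\max\{t,t^{-1}\}$, so $\phi_p$ is the function of [7]. By Theorem 3.1, the zeros of $\|\phi_p(x,F(x))\|$ are the solutions of CCCP. Its level sets are

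$$S(\eta):=\{x\in\mathbb R^n\mid\|\phi_p(x,F(x))\|\le\eta\},\qquad\eta\ge0.$$

Recall that $F$ is *monotone* if $\langle x-x',F(x)-F(x')\rangle\ge0$ for all $x,x'$. The problem is *strictly feasible* if some $\bar x\in\operatorname{int}\mathcal L_\theta$ has $F(\bar x)\in\operatorname{int}\mathcal L_\theta^*$. Theorem 4.1 of [7] asserts that these two conditions make every $S(\eta)$ bounded. We show that this holds for $\theta\le\frac{\pi}{4}$ and fails for every larger angle.

### 4.1 Bounded level sets

The first two bounds below are [7, Lemma 3.2]. We reprove them with the same test vectors, using (5) to shorten the computation.

**Lemma 4.1** *If $\|\phi_p(x,y)\|\le\eta$, then*

$$\|x_-\|\le\eta,\qquad\|(-y)_+\|\le\eta,\qquad p\,\langle x_+,(-y)_-\rangle\le3\eta.$$

*Proof* Let $a=x_+$, $b=(-y)_-$ and $y'=(-y)_+$, so that $x=a-x_-$ and $y=b-y'$. From (4), (5) and symmetry,

$$\langle x_-,a\bullet b\rangle=(1-\lambda t^{-1})\,(x_-)_1\langle a,b\rangle,\qquad\langle y',a\bullet b\rangle=(1-\lambda t)\,y'_1\langle a,b\rangle.\tag{6}$$

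These identities hold for any $\lambda$, and are trivial if $a$ or $b$ is zero. For the present $\lambda$, both quantities are nonpositive. The two expressions in (2) then give

$$\langle x_-,\phi_p(x,y)\rangle\le\langle x_-,x\rangle=-\|x_-\|^2,\qquad\langle y',\phi_p(x,y)\rangle\le\langle y',y\rangle=-\|y'\|^2.$$

The first two bounds follow by Cauchy–Schwarz.

Next let $r=\phi_{\rm NR}(a,b)$. We claim that $r_1\ge0$. By (1) and (2), the pair $(u,v)=(a-r,b-r)$ is complementary. If $r_1<0$, then $u_1>a_1\ge0$ and $v_1>b_1\ge0$, so (3) yields

$$\|u_2-v_2\|=tu_1+t^{-1}v_1>ta_1+t^{-1}b_1\ge\|a_2-b_2\|.$$

This contradicts $u-v=a-b$ and proves the claim.

Projections are nonexpansive, so (2) shows that $\phi_{\rm NR}$ is 1-Lipschitz in each argument. Hence $[\phi_{\rm NR}(x,y)]_1\ge r_1-2\eta\ge-2\eta$, and

$$p\langle a,b\rangle=[\phi_p(x,y)]_1-[\phi_{\rm NR}(x,y)]_1\le3\eta.\qquad\square$$

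**Theorem 4.1** *Let $F$ be monotone. Suppose that $\bar x\in\mathcal L_\theta$ and that $\mathcal L_\theta^*$ contains the closed ball of radius $\delta>0$ about $F(\bar x)$. Then $S(\eta)$ is bounded whenever*

$$\delta+\eta\cos2\theta>0.\tag{7}$$

*In particular, if $\theta\le\frac{\pi}{4}$, all level sets of a monotone, strictly feasible problem are bounded.*

*Proof* Let $x\in S(\eta)$, $y=F(x)$ and $\bar y=F(\bar x)$, and define $a,b,y'$ as in the preceding proof. Since $\|x\|\le\|a\|+\eta$, it is enough to bound $\|a\|$. Since $\|a\|\le a_1/\cos\theta$, we may assume $a_1\ge1$. Below, $C_1$ and $C_2$ do not depend on $x$.

We begin with the usual monotonicity estimate, as in [7]. The ball condition gives $\langle a,\bar y\rangle\ge\delta\|a\|$, and $\langle\bar x,b\rangle\ge0$. With Lemma 4.1, this yields

$$\langle x,y\rangle\ge\langle x,\bar y\rangle+\langle\bar x,y\rangle-\langle\bar x,\bar y\rangle\ge\delta\|a\|-C_1.\tag{8}$$

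For an upper bound, expand

$$\langle x,y\rangle=\langle a,b\rangle+\langle x_-,y'\rangle-\langle x_-,b\rangle-\langle a,y'\rangle.$$

The first two terms total at most $3\eta/p+\eta^2$. The third vanishes if $b=0$. Otherwise (4), in which $\sigma\le\eta$, gives

$$-\langle x_-,b\rangle=\sigma b_1\big(t^{-2}\langle\alpha,\beta\rangle-1\big)\le\frac{\sigma b_1(1+\langle\alpha,\beta\rangle)}{t^2}=\frac{\sigma\langle a,b\rangle}{t^2a_1}\le\frac{3\eta^2}{pt^2}.$$

Finally, two nonzero vectors of $\mathcal L_\theta$ form an angle of at most $2\theta$. So the fourth term is at most $\eta\max\{0,-\cos2\theta\}\,\|a\|$. Combining these bounds with (8), we obtain

$$\min\{\delta,\ \delta+\eta\cos2\theta\}\,\|a\|\le C_2.$$

By (7), this bounds $\|a\|$. □

### 4.2 An unbounded level set

**Example 4.1** Let $\theta>\frac{\pi}{4}$, so that $t>1$, and let $p>0$ be arbitrary. In the following vectors, all coordinates after the second are zero. Put

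$$e=(1,0),\qquad q=(-1,t),\qquad g=(t,-1),\qquad F(x)=q+\langle g,x\rangle g.$$

The map $F$ is affine and monotone. Since $F(e)=(t^2-1)e$, the problem is strictly feasible.

For $k\ge1$ let $x^k=k(1,t)$. Then $\langle g,x^k\rangle=0$, so $F(x^k)=q$. Because $-q\in\mathcal L_\theta$, we have $(-q)_-=0$, and the penalty term vanishes. Also $x^k-q=(k+1,(k-1)t)\in\mathcal L_\theta$. Therefore

$$\phi_p(x^k,F(x^k))=x^k-(x^k-q)=q\qquad\text{for all }k\ge1.$$

Thus $S(\eta)$ is unbounded for $\eta=\|q\|=1/\cos\theta$.

*Remark 4.1* In this example the distance from $F(e)$ to the boundary of $\mathcal L_\theta^*$ is $\delta=(t^2-1)\cos\theta$, so $\delta+\eta\cos2\theta=0$. The strict inequality (7) therefore cannot be relaxed. The example also locates the error in [7]. The sequence $\{x^k\}$ satisfies the hypotheses of [7, Lemma 4.1], but $\langle x^k_+,(-F(x^k))_-\rangle$ is identically zero, whereas the second conclusion of that lemma says it tends to infinity.

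## 5 Conclusion and future direction

The C-function theorem of [7] follows from viewing the penalty as a common translation of $x$ and $y$ and comparing the lengths of two directions. The argument is the same for every angle and every $\lambda\ge0$.

The growth of the original merit function does depend on the angle. Monotonicity and strict feasibility guarantee that all its level sets are bounded exactly when $\theta\le\frac{\pi}{4}$. For wider cones they guarantee boundedness at the levels allowed by (7). We have not addressed the other merit functions of [7]. It would be interesting to know whether the translation argument extends to cones without rotational symmetry, such as those in [6,8].
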